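# On the a priori information needed for phase retrieval from a single aberrated image

Claude

*Autonomous unpublished manuscript*

It is shown that a known random aberration allows the phase retrieval problem to be solved from one image, in any number $d$ of dimensions, if the wave is known to lie in a class of sufficiently small entropy. Let the aberration contain a Gaussian component, however weak, whose power spectrum decays like $|k|^{-d-2s}$. If a class of waves, fixed in advance, has $\varepsilon$-entropy $o(\varepsilon^{-d/s})$, then with probability one the image intensity distinguishes *all* its members up to a constant phase. For partially coherent waves the corresponding condition is $o(\varepsilon^{-d/(2s)})$. Both statements become false if $o$ is replaced by $O$. For a convex diaphragm and an otherwise smooth aberration, one image almost surely distinguishes all objects of bounded extent, in all states of coherence, and the transmitted state depends on the image in a Lipschitz manner up to a logarithmic factor. This proves a conjecture of Hoenders for almost every such aberration. For a circular diaphragm the conjecture fails for every polynomial aberration.

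## INTRODUCTION

Let $g$ be the wave transmitted by the diaphragm of an optical instrument. We choose units in which the diaphragm lies in the cube $Q=[0,1]^d$, $d\ge1$, and take $g\in L^2(Q)$. If the real function $\varphi$ is the wave aberration, the image wavefunction is

$$h=F(e^{i\varphi}g),\qquad Ff(x)=(2\pi)^{-d/2}\int e^{ix\cdot y}f(y)\,dy. \tag{1}$$

We suppose throughout that $\varphi$ is known and that $|h|$ is measured in the whole image plane. If nothing is known about $g$, the aberration is immaterial, since $e^{i\varphi}$ can be absorbed into $g$, and different waves can give the same image, Walther.¹ Some *a priori* information is therefore indispensable.

Hoenders² proposed to use the fact that the object has bounded extent, so that $g$ is the restriction of a band-limited function. He treated a one-dimensional instrument without aberrations, with an additional condition at the rim of the diaphragm. He conjectured that the same idea gives uniqueness from one image when aberrations are present, and he left open the questions of stability and of two dimensions.

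Most later theorems concern finite arrays. In two dimensions almost every array is determined by its Fourier modulus up to trivial changes, Hayes.³ Fannjiang⁴ showed that a fixed array is almost surely determined under one random illumination if suitable constraints on its values are known. Stable recovery of a fixed array of $n$ entries from several random masks was proved by Candès, Li, and Soltanolkotabi,⁵ and Huang and Li⁶ reduced the number of masks to $O(\log n)$. General finite-dimensional priors were treated by Bakhshizadeh, Maleki, and Jalali⁷ for measurement matrices with independent Gaussian entries, and by Bendory, Dym, Edidin, and Suresh⁸ for generic linear images of semi-algebraic sets. In the continuum, Maretzke⁹ obtained uniqueness from one exposure with the help of a reference wave. Experiments show that one exposure behind a known modulator can suffice without a reference wave, both for coherent waves¹⁰ and for finitely many partially coherent modes.¹¹

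The aim of this paper is to find how much a priori information makes a single image sufficient, simultaneously for all waves of an infinite-dimensional class. We write $\varphi=\varphi_0+W$. Here $\varphi_0$ is a fixed real measurable function and $W$ is a *screen of order* $s>0$, that is, a centered stationary real Gaussian field whose spectral density satisfies

$$c_1(1+|k|)^{-d-2s}\le S(k)\le c_2(1+|k|)^{-d-2s}. \tag{2}$$

The positive constants may be arbitrarily small. The von Kármán model of turbulence has $d=2$ and $s=5/6$.

The a priori information is a class $K$, chosen independently of $W$. Its entropy $\mathcal H(K,\varepsilon)$ is the logarithm of the least number of closed balls of radius $\varepsilon$, centered in $K$, which cover $K$.

Theorem 1 shows that one image almost surely suffices if $\mathcal H(K,\varepsilon)=o(\varepsilon^{-d/s})$. For partially coherent waves it suffices if $\mathcal H(K,\varepsilon)=o(\varepsilon^{-d/(2s)})$. Theorem 2 shows that neither $o$ can be replaced by $O$. No analyticity or smoothness of the waves is required, and no condition is imposed on the diaphragm. For a convex diaphragm and smooth $\varphi_0$ we then determine exactly which Sobolev spaces admit uniqueness (Theorem 3), and we prove Hoenders's conjecture for almost every screen (Theorem 4). Both theorems include stability estimates.

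The exponents have a simple origin. On the scale $1/N$ the screen supplies $N^d$ independent variables of size $N^{-s}$. These separate two coherent waves in first order, and two partially coherent waves in second order, except with probability $\exp(-cN^d)$. The main point is that this holds however strong the light diffracted by the diaphragm and by the waves themselves may be. The passage from a pair to a class is a covering argument of the kind used in embedding theorems¹² and in Ref. 7.

## A SEPARATION ESTIMATE FOR A PAIR OF WAVES

Norms without a subscript are $L^2$ norms, and $c,C$ denote positive constants whose values may change. For two waves put

$$\rho(g,g')=\min_{|z|=1}\|g-zg'\|,\qquad D_\varphi(g,g')=\big\|\,|F(e^{i\varphi}g)|-|F(e^{i\varphi}g')|\,\big\|. \tag{3}$$

A partially coherent wave, or *state*, is a positive trace class operator $\Gamma=\sum_l g_l\otimes\bar g_l$ on $L^2(Q)$. Its kernel is the mutual intensity, and its image intensity is

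$$I_\varphi\Gamma=\sum_l|F(e^{i\varphi}g_l)|^2. \tag{4}$$

The map $I_\varphi$ extends linearly to Hermitian trace class operators, with $\|I_\varphi T\|_{L^1}\le\|T\|_1$. Distances between states, and their entropy, are measured in the trace norm $\|\cdot\|_1$.

Fix a smooth function $\chi\not\equiv0$ with $0\le\chi\le1/4$, supported in the interior of $Q$ and so near its center that $|F\chi|\ge c$ on $[-\pi,\pi]^d$. Divide $Q$ into $n=N^d$ cells $Q_j=(j+Q)/N$, and put

$$Z(y)=a\sum_j\xi_j\,\chi(Ny-j), \tag{5}$$

where $a>0$ and the $\xi_j$ are independent standard normal variables.

**Lemma 1:** Let $W$ be a screen of order $s$, and let $0<\beta<\min(s,1)$. There is $a_0>0$ such that for every $N$, with $a=a_0N^{-s}$, the field $W$ has on $Q$ the law of $V+Z$, where $V$ is continuous and independent of $\xi$. The largest oscillation $\omega_N$ of $V$ on a cell satisfies

$$\mathbb E\,\omega_N\le CN^{-\beta}. \tag{6}$$

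*Proof:* Let $Z_v$ be the function (5) with a fixed real vector $v$ in place of $\xi$. Its terms have disjoint supports, so $\|Z_v\|_{H^m}\le CaN^{m-d/2}|v|$ for integers $m\ge0$. By interpolation the same holds for $m=s+d/2$. Hence (2) gives $\int|FZ_v|^2/S\le Ca_0^2|v|^2$.

Let $\mu$ be a finite real combination of point masses. If $a_0$ is small, Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\int Z_v\,d\mu\Big|^2\le|v|^2\,\operatorname{Var}\int W\,d\mu .$$

The supremum of the left side over $|v|=1$ is $\operatorname{Var}\int Z\,d\mu$. Thus the covariance of $W$ minus that of $Z$ is positive semidefinite. Take $V$ to be a centered Gaussian field with this covariance, independent of $\xi$.

By (2) and Kolmogorov's continuity criterion, $V$ and $W$ have continuous versions, and the $\beta$-Hölder seminorm of $W$ has finite mean. Since $V=(V+Z)-Z$ and $\mathbb E\max_j|\xi_j|\le C\sqrt{\log 2N}$, (6) follows. ∎

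We shall use the Gaussian concentration inequalities:¹³ an $L$-Lipschitz function $f$ of independent standard normal variables satisfies

$$\operatorname{Var}f\le L^2,\qquad \Pr(f\le\mathbb Ef-t)\le e^{-t^2/2L^2}\quad(t>0). \tag{7}$$

Let $u$ be a function on $Q$ with values in a Hilbert space. We call it $(M,N,\delta)$-*regular* if there is a function $u_0$, constant on each cell, with $|u_0|\le M$ and $\|u-u_0\|\le\delta$.

Suppose that this holds with $\|u\|\le2$ and $\delta\le1$. Call a cell *good* if $\|u\|_{L^2(Q_j)}\le2Mn^{-1/2}$. On any other cell the norm of $u$ is at most twice that of $u-u_0$. We therefore redefine $u_0$ as zero on those cells, and still have $\|u-u_0\|\le2\delta$. Let $u_j$ be the value of $u_0$ on $Q_j$.

For a set $A$ of good cells, let $Z_A$ be the part of (5) with $j\in A$, and put

$$U_A=a^{-1}(e^{iZ_A}-1)u,\qquad L_A=ia^{-1}Z_Au_0 .$$

The map $\xi\mapsto U_A$ is Lipschitz with constant $Mn^{-1/2}$. The inequalities $|e^{it}-1|\le|t|$ and $|e^{it}-1-it|\le t^2/2$ give

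$$\mathbb E\|U_A\|\le\|u\|/4,\qquad \mathbb E\|U_A-L_A\|\le\delta+a. \tag{8}$$

Moreover,

$$FL_A(x)=\frac in\,F\chi(x/N)\sum_{j\in A}\xi_je^{ix\cdot j/N}u_j. \tag{9}$$

Given two waves with $\rho=\rho(g,g')>0$, multiply $g'$ by a unimodular constant so that $\langle g,g'\rangle\ge0$. Then $\|g-g'\|=\rho$, and $r=\|g+g'\|\ge\rho$. We call the unit vectors $p=(g+g')/r$ and $q=(g-g')/\rho$ the *directions* of the pair.

**Lemma 2:** For every sufficiently small $b>0$, depending only on $d$ and $\chi$, the following holds. If the directions of $g,g'$ are $(M,N,b)$-regular, $a\le b$, and $M^2\le bn$, then

$$\Pr\big(D_Z(g,g')\le ba\,\rho(g,g')\big)\le\exp(-bn/M^2). \tag{10}$$

*Proof:* The constants $c,C$ in this proof do not depend on $b$. We have $r\rho\langle p,q\rangle=\|g\|^2-\|g'\|^2$ and $\|g\|+\|g'\|\le\sqrt2\,r$. If $|\langle p,q\rangle|>1/2$, Plancherel's theorem gives $D_Z\ge|\,\|g\|-\|g'\|\,|\ge\rho/3$, and there is nothing to prove. Assume therefore that $|\langle p,q\rangle|\le1/2$.

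For complex numbers $z,w$, not both zero,

$$\frac{2|\operatorname{Re}z\bar w|}{|z|+|w|}\le\big||z+w|-|z-w|\big|\le\frac{4|\operatorname{Re}z\bar w|}{|z|+|w|}.$$

Since $g,g'=(rp\pm\rho q)/2$ and $r\ge\rho$, this yields

$$D_Z(g,g')\ge\tfrac14\rho\,\Delta,\qquad\Delta=D_Z(p+q,\,p-q). \tag{11}$$

This is a form of the known reduction of stability to well separated pairs.¹⁴

Apply the preceding construction to $u=(p+q,p-q)$, which has values in $\mathbb C^2$ and is $(2M,N,2b)$-regular. For a unit vector $\alpha\in\mathbb C^2$ we have $\|\alpha\cdot u\|\ge1$, and hence $\|\alpha\cdot u_0\|\ge1/2$.

Let $A$ consist of all good cells, and condition on the $\xi_j$ with $j\notin A$. Then

$$F(e^{iZ}u)=B+aFU_A,$$

where $B=F(e^{i(Z-Z_A)}u)$ is fixed. Put $X=FL_A$. By (9) and the identity $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}z^2$,

$$\operatorname{Var}\operatorname{Re}\big(\alpha\cdot X(x)\big)\ge\frac{|F\chi(x/N)|^2}{2n}\Big(\frac14-|\Theta(x)|\Big),\qquad
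\Theta(x)=\frac1n\sum_je^{2ix\cdot j/N}u_ju_j^{T}, \tag{12}$$

where $|\Theta|$ is the Hilbert–Schmidt norm. The mean of $|\Theta|^2$ over the box $[-\pi N,\pi N]^d$ is

$$n^{-2}\sum_j|u_j|^4\le CM^2/n\le Cb.$$

Thus $|\Theta|\le1/8$ on at least half of the box. At such a point $x$, the Gaussian vector $X(x)\in\mathbb C^2=\mathbb R^4$ has covariance at least $\tau^2$ times the identity, where $\tau=cn^{-1/2}$. It therefore has the law of $X'+\tau G$, where $G=(G_1,G_2)$ is standard normal and independent of $X'$.

Fix $X'$ and $G_2$. The inequality

$$\big|\,|B_1+aX_1|-|B_2+aX_2|\,\big|\le ta\tau \tag{13}$$

then confines $G_1$ to an annulus, possibly a disk, of width at most $2t$. The Gaussian measure of such a set is at most $Ct$, whatever its center and radius. Indeed, the part of a circle lying in a disk of radius $R$ has length at most $2\pi R$, so the integrals of the Gaussian density over circles are uniformly bounded.

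Taking $t$ to be a small constant, we find that the left side of (13) has expectation at least $can^{-1/2}$, for all $x$ in a set of measure at least $cn$. By Jensen's inequality its $L^2$ norm has expectation at least $ca$. By (8), replacing $L_A$ by $U_A$ changes this expectation by at most $Cba$. Hence $\mathbb E\Delta\ge ca$ for small $b$.

Finally, $\Delta$ is a Lipschitz function of $(\xi_j)_{j\in A}$ with constant $CaMn^{-1/2}$. Equations (7) and (11) give (10) conditionally, and therefore unconditionally. ∎

A Hermitian operator with $\|T\|_1=1$ has a spectral decomposition $T=\sum_l\epsilon_l\,u^l\otimes\bar u^l$, with orthogonal $u^l$ and $\epsilon_l=\pm1$. We call $u=(u^l):Q\to\ell^2$ its *mode vector*. It has norm one.

**Lemma 3:** For every sufficiently small $b>0$, depending only on $d$ and $\chi$, the following holds. Let $T$ be Hermitian, with $\|T\|_1=1$ and Hilbert–Schmidt norm $\|T\|_{\rm HS}\ge\lambda>0$. If its mode vector is $(M,N,b\lambda)$-regular, $a\le b\lambda$, and $M^2\le b\lambda^2n$, then

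$$\Pr\big(\|I_ZT\|_{L^1}\le b\lambda a^2\big)\le\exp(-b\lambda^2n/M^2). \tag{14}$$

*Proof:* Again $c,C$ do not depend on $b$. Write $[v,w]=\sum_l\epsilon_lv^l\bar w^l$, so that $T$ has the kernel $[u(y),u(y')]$. Put $t_{jk}=[u_j,u_k]$.

Replacing $u$ by $u_0$ changes the kernel by at most $Cb\lambda$ in $L^2(Q\times Q)$. Also $n^{-2}\sum_j|t_{jj}|^2\le CM^2/n\le Cb\lambda^2$. Hence $n^{-2}\sum_{j\ne k}|t_{jk}|^2\ge\lambda^2/2$. By averaging over all partitions of the good cells into two sets $A,A'$, we find one for which

$$n^{-2}\sum_{j\in A,\ k\in A'}|t_{jk}|^2\ge\lambda^2/8. \tag{15}$$

Condition on the variables of the remaining cells, and let $p_0$ be the conditional probability of the event in (14). We have

$$I_ZT=[\Psi,\Psi],\qquad \Psi=B+aFU_A+aFU_{A'},$$

with $B$ fixed. We remove $B$ by the decoupling device used for random quadratic forms.¹⁵

Let $\xi'$ be an independent copy of $\xi$. There are four ways of using either $\xi$ or $\xi'$ on $A$, and either of them on $A'$. By two applications of the Cauchy–Schwarz inequality, the event occurs for all four choices with probability at least $p_0^4$. The alternating sum of the four intensities is $2a^2\operatorname{Re}[FY,FY']$, where

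$$Y=U_A(\xi)-U_A(\xi'),\qquad Y'=U_{A'}(\xi)-U_{A'}(\xi').$$

Writing $\Lambda(v,w)=\|\operatorname{Re}[Fv,Fw]\|_{L^1}$, we obtain

$$p_0^4\le\Pr\big(\Lambda(Y,Y')\le2b\lambda\big). \tag{16}$$

Define $Y_0,Y_0'$ in the same way from $L_A,L_{A'}$. By (9),

$$\operatorname{Re}[FY_0,FY_0'](x)=\frac{|F\chi(x/N)|^2}{n^2}\sum_{j\in A,\,k\in A'}(\xi_j-\xi_j')(\xi_k-\xi_k')\,r_{jk}(x),$$

where $r_{jk}(x)=\operatorname{Re}(t_{jk}e^{ix\cdot(j-k)/N})$. Average the absolute value of the sum first over the variables in $A$, and then over those in $A'$, using Jensen's inequality. The result is at least $c(\sum r_{jk}^2)^{1/2}$. Since $j\neq k$, the mean of $|r_{jk}|$ over $[-\pi N,\pi N]^d$ is $2|t_{jk}|/\pi$. Minkowski's inequality and (15) now give

$$\mathbb E\Lambda(Y_0,Y_0')\ge c\lambda. \tag{17}$$

Let $\Pi$ be the radial retraction onto the unit ball of $L^2(Q;\ell^2)$. It is 1-Lipschitz. By (8) we have $\mathbb E\|Y\|\le1/2$, so (7) gives

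$$\mathbb E\|Y-\Pi Y\|=\mathbb E(\|Y\|-1)_+\le CMn^{-1/2}.$$

Together with (8) this shows that $\mathbb E\|\Pi Y-Y_0\|\le C\sqrt b\,\lambda$, and likewise for $Y'$. Furthermore,

$$|\Lambda(v,w)-\Lambda(v_0,w_0)|\le\|v-v_0\|\,\|w\|+\|v_0\|\,\|w-w_0\|. \tag{18}$$

The variables in $A$ and $A'$ are independent, and $\mathbb E\|Y_0\|\le C$. Thus (17) and (18) give $\mathbb E\Lambda(\Pi Y,\Pi Y')\ge c\lambda$ for small $b$.

By (18), the function $\Lambda(\Pi Y,\Pi Y')$ is Lipschitz in $(\xi,\xi')$ with constant $CMn^{-1/2}$. It does not exceed $\Lambda(Y,Y')$. Equations (7) and (16) therefore yield $p_0^4\le\exp(-c\lambda^2n/M^2)$, which proves (14). ∎

From now on $b<1$ is a fixed number for which both lemmas hold.

## CLASSES OF WAVES DETERMINED BY ONE IMAGE

A class whose entropy is finite for every $\varepsilon$ may be replaced by its closure, which is compact. The events below are then Borel sets of realizations of the screen, and their probabilities depend only on its law.

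**Lemma 4:** Let $\varphi$ have the law of $V+Z$, with $V$ continuous and independent of $\xi$. Let $\omega_N$ be the largest oscillation of $V$ on a cell, and let $\eta>0$.

(a) Let $K$ be a compact class of waves. Suppose that the directions of every pair in $K$ with $\rho\ge\eta/2$ are $(M,N,b/2)$-regular, that $a\le b$, and that $M^2\le bn$. Then all pairs in $K$ with $\rho\ge\eta$ satisfy $D_\varphi>ba\eta/4$, except with probability at most

$$\Pr(\omega_N>b/2)+\exp\big(2\mathcal H(K,ba\eta/8)-bn/M^2\big). \tag{19}$$

(b) Let $K$ be a compact class of states. Suppose that for every pair at distance at least $\eta/2$, the operator $T=(\Gamma-\Gamma')/\|\Gamma-\Gamma'\|_1$ has $\|T\|_{\rm HS}\ge\lambda$ and an $(M,N,b\lambda/2)$-regular mode vector. Suppose also that $0<\lambda\le 1$, $a\le b\lambda$, and $M^2\le b\lambda^2n$. Then all pairs at distance at least $\eta$ satisfy $\|I_\varphi\Gamma-I_\varphi\Gamma'\|_{L^1}>b\lambda a^2\eta/4$, except with probability at most

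$$\Pr(\omega_N>b\lambda/2)+\exp\big(2\mathcal H(K,b\lambda a^2\eta/8)-b\lambda^2n/M^2\big). \tag{20}$$

*Proof:* If a unit vector $u$ is $(M,N,\delta)$-regular, then $e^{iV}u$ is $(M,N,\delta+\omega_N)$-regular. To see this, replace $V$ on each cell by one of its values there.

For (a), choose a smallest $\varepsilon$-net in $K$ with $\varepsilon=ba\eta/8$, and condition on a realization of $V$ with $\omega_N\le b/2$. Apply Lemma 2 to $e^{iV}g,e^{iV}g'$ for each pair of net points with $\rho\ge\eta/2$. All these pairs have $D_\varphi>ba\eta/2$, except with a probability bounded by the second term of (19). Replacing two waves by their nearest net points changes both $\rho$ and $D_\varphi$ by at most $2\varepsilon$. This proves (a).

Part (b) follows in the same way from Lemma 3, applied to $e^{iV}Te^{-iV}$, with $\varepsilon=b\lambda a^2\eta/8$. ∎

**Theorem 1:** Let $\varphi=\varphi_0+W$, where $\varphi_0$ is a fixed real measurable function and $W$ is a screen of order $s$.

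(a) Let $K\subset L^2(Q)$ be a fixed class with $\mathcal H(K,\varepsilon)=o(\varepsilon^{-d/s})$ as $\varepsilon\to0$. With probability one, any two waves in $K$ with the same image intensity differ by a constant phase factor.

(b) Let $K$ be a fixed class of states with $\mathcal H(K,\varepsilon)=o(\varepsilon^{-d/(2s)})$. With probability one, any two states in $K$ with the same image intensity are equal.

*Proof:* Multiplication by $e^{i\varphi_0}$ preserves entropy, so we may take $\varphi_0=0$. Fix $\eta>0$. Let $P_L$ be the orthogonal projection of $L^2(Q)$ onto the trigonometric polynomials of degree at most $L$.

In case (a), the directions of pairs with $\rho\ge\eta/2$ lie in a compact set. Hence there is an $L$ such that $\|p-P_Lp\|\le b/4$ for all these directions $p$. The functions $P_Lp$ and their gradients are uniformly bounded. The directions are therefore $(M,N,b/2)$-regular for a fixed $M$ and all large $N$.

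Take $a=a_0N^{-s}$ as in Lemma 1. By hypothesis $\mathcal H(K,ba\eta/8)=o(N^d)$, so (6) shows that (19) tends to zero as $N\to\infty$. The probability that some pair has $\rho\ge\eta$ and $D_\varphi=0$ is consequently zero.

In case (b), the operators $T$ lie in a compact subset of the unit sphere of the trace class. Hence $\|T\|_{\rm HS}\ge\lambda$ for some $\lambda>0$. For any orthogonal projection $P$, the mode vector satisfies

$$\|u-Pu\|^2=\operatorname{tr}\big((1-P)|T|\big)\le\|(1-P)T\|_1. \tag{21}$$

For $P=P_L$ the right side tends to zero uniformly on that compact set. As before, the mode vectors are $(M,N,b\lambda/2)$-regular for a fixed $M$ and all large $N$. The entropy in (20) is $o(N^d)$, so (20) tends to zero.

In both cases it remains only to let $\eta$ run through the numbers $1/m$. ∎

**Theorem 2:** Let $\varphi$ be as in Theorem 1, and let $\Omega\subset Q$ be any nonempty open subset of $\mathbb R^d$. There are a fixed class of waves with entropy $O(\varepsilon^{-d/s})$ and a fixed class of states with entropy $O(\varepsilon^{-d/(2s)})$, both vanishing outside $\Omega$, for which the respective conclusions of Theorem 1 fail with probability one.

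*Proof:* We may again take $\varphi_0=0$. For $r=1,2$ and $t>0$, let $\mathcal E_r(t)$ be the set of sequences $(z_k)_{k\in\mathbb Z^d}$ such that

$$\Big(\sum_{|k|\ge L}|z_k|^r\Big)^{1/r}\le(1+L)^{-t}\quad\text{for all }L\ge0. \tag{22}$$

Its entropy in $\ell^r$ is $O(\varepsilon^{-d/t})$. Indeed, choose $J$ with $2^{-Jt}$ comparable to $\varepsilon$, and discard the indices $|k|\ge2^J$. The $l$th remaining dyadic block has dimension $O(2^{ld})$ and radius $O(2^{-lt})$. Cover it to accuracy $2^{l-J}\varepsilon$. The total error is $O(\varepsilon)$, and by the usual volume bound the total entropy is at most

$$C\sum_{l\le J}2^{ld}(1+J-l)\le C2^{Jd}.$$

Next let $\theta$ be a real smooth cutoff equal to one on $Q$, and put $w=F(\theta W)$. From (2) and the rapid decay of $F\theta$,

$$|\mathbb E\,w(x)\overline{w(x')}|\le C(1+|x|)^{-d-2s}(1+|x-x'|)^{-d}.$$

The field $w$ is Gaussian and $w(-x)=\overline{w(x)}$. It follows that $\int_{L\le|x|<2L}|w|^2$ has mean $O(L^{-2s})$ and variance $O(L^{-4s-d})$. By Chebyshev's inequality and the Borel–Cantelli lemma, this integral is almost surely $O(L^{-2s})$ for dyadic $L$. In other words, $\theta W$ belongs to the Besov space $B^s_{2,\infty}$.

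For $s>0$, composition with a smooth function vanishing at zero preserves $B^s_{2,\infty}\cap L^\infty$.¹⁶ Hence, almost surely, $fe^{\pm iW}\in B^s_{2,\infty}$ for every $f\in C_c^\infty(\Omega)$. Equivalently, the coefficients of each such function in the basis $e_k=2^{-d/2}e^{i\pi k\cdot y}$ of $L^2([-1,1]^d)$ lie in a multiple of $\mathcal E_2(s)$.

For the class of waves, take all functions vanishing outside $\Omega$ whose coefficients lie in $\mathcal E_2(s)$. Choose $0\ne f\in C_c^\infty(\Omega)$. For small $t>0$, both waves

$$g_\pm=t\,e^{-iW}(\partial_1f\pm f) \tag{23}$$

belong to the class. Their image wavefunctions $t(-ix_1\pm1)Ff$ have the same modulus and are not proportional.

For the class of states, choose unit vectors $f_1,f_2\in C_c^\infty(\Omega)$ with disjoint supports. For a nonnegative summable sequence $z$, let $\Gamma_m(z)$, $m=1,2$, be the state with kernel

$$f_m(y)\overline{f_m(y')}\sum_kz_ke^{i\pi k\cdot(y-y')}. \tag{24}$$

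Since $\|\Gamma_m(z)-\Gamma_m(z')\|_1\le\|z-z'\|_{\ell^1}$, the states with $z\in\mathcal E_1(2s)$ form a class of entropy $O(\varepsilon^{-d/(2s)})$.

Up to a fixed factor, the image intensity of $\Gamma_m(z)$ is the Fourier transform of

$$\mathcal A_m(v)\sum_kz_ke^{i\pi k\cdot v},\qquad \mathcal A_m(v)=\int(f_me^{iW})(y+v)\,\overline{(f_me^{iW})(y)}\,dy. \tag{25}$$

The function $\mathcal A_m$ is supported in $(-1,1)^d$. In that cube it equals $\sum_kz^{(m)}_ke^{i\pi k\cdot v}$, where $z_k^{(m)}=|\langle f_me^{iW},e_k\rangle|^2$. For small $t>0$, both sequences $tz^{(m)}$ lie in $\mathcal E_1(2s)$. The states $\Gamma_1(tz^{(2)})$ and $\Gamma_2(tz^{(1)})$ are nonzero and have disjoint supports, but for each of them (25) equals $t\mathcal A_1\mathcal A_2$. ∎

The construction uses only the local membership of $W$ in $B^s_{2,\infty}\cap L^\infty$. Thus these two classes remain ambiguous even if $W$ is replaced by a deliberately designed aberration of the same regularity.

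## APPLICATION TO IMAGE FORMATION

Theorem 1 applies to waves which are much rougher than the screen. Let $d=2$, and consider the waves whose modulus and total variation are at most one. Each can be approximated in $L^2$ to accuracy $\varepsilon$ by $O(\varepsilon^{-2})$ of its Haar terms.¹⁷ Terms on squares of side less than $c\varepsilon^2$ may be omitted, because averaging over cells of side $1/N$ causes an $L^1$ error $O(1/N)$, and hence an $L^2$ error $O(N^{-1/2})$. Counting the positions and the quantized values of the remaining terms gives the entropy bound $O(\varepsilon^{-2}\log(1/\varepsilon))$.

Theorem 1 and a change of normalization now show that, for $d=2$ and $s<1$, one image almost surely distinguishes all bounded waves of bounded variation up to a constant phase. This includes the case of von Kármán turbulence, and it allows unknown edges in both amplitude and phase.

In the next two theorems the diaphragm $\Omega\subset Q$ is a nonempty open convex set, waves are extended by zero outside it, and $\varphi_0$ is smooth on $\mathbb R^d$. We include $\varphi_0$ in $V$, which leaves (6) valid.

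**Theorem 3:** Let $\Omega$ be convex, $\varphi_0$ smooth, $W$ a screen of order $s$, and $\sigma>0$.

(a) If $\sigma\ge s$, then almost surely any two waves in $H^\sigma(\Omega)$ with the same image intensity differ by a constant phase factor. If $\sigma<s$, this is almost surely false.

(b) If $\sigma>s$, then almost surely there is a constant $C$ such that

$$\rho(g,g')\le C\,D_\varphi(g,g')^{(\sigma-s)/(\sigma+s)} \tag{26}$$

for all $g,g'$ in the unit ball of $H^\sigma(\Omega)$.

*Proof:* The unit ball $K$ of $H^\sigma(\Omega)$ has entropy at most $C\varepsilon^{-d/\sigma}$. This follows from the estimate for (22) after extension to a larger cube. For $\sigma<s$, the waves (23), multiplied by $e^{-i\varphi_0}$, belong to $H^\sigma(\Omega)$ and give the negative statement.

For the positive statement in (a), it suffices by homogeneity to treat $K$ with $\sigma=s$. Fix $\eta$, and choose $M$ for $K$ as in the proof of Theorem 1. Since $H^s$ is separable, $K$ is a union of countably many compact sets $K_i$ of $H^s$-diameter at most $r$. For each class $K_i\cup K_j$, the entropy in (19) is at most $C(r/\eta)^{d/s}n+1$, and the same $M$ may be used. If $r$ is small enough, (19) tends to zero as $N\to\infty$. Taking the countable union over $i,j$ and $\eta=1/m$ proves (a).

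For (b), let $\eta\le1$. A direction of a pair with $\rho\ge\eta/2$ has $L^2$ norm one and $H^\sigma$ norm at most $4/\eta$. By Stein's extension theorem¹⁸ it has an extension $v$ to $\mathbb R^d$ with $\|v\|\le C$ and $\|v\|_{H^\sigma}\le C/\eta$. Truncate the Fourier transform of $v$ at the radius $L=C'\eta^{-1/\sigma}$, with $C'$ large. The resulting function satisfies

$$\|v-v_L\|\le b/4,\qquad \|\nabla v_L\|\le CL,\qquad\sup|v_L|\le M=CL^{d/2}.$$

Replace $v_L$ by its mean on each cell contained in $\Omega$, and by zero elsewhere. On those cells the error is at most $CL/N$, by Poincaré's inequality.

The rest of $\Omega$ lies within $\sqrt d/N$ of its Lipschitz boundary. It is covered by a fixed number of sets, each of which meets every line of a suitable direction in length at most $C/N$. Apply the one-dimensional inequality $\sup|f|^2\le2\|f\|\|f'\|$ on these lines. It shows that the integral of $|v_L|^2$ over the rest of $\Omega$ is at most $CL/N$. Thus the directions are $(M,N,b/2)$-regular once $N/L$ is large.

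Choose $N=\lceil N_0\eta^{-2/(\sigma-s)}\rceil$, with $N_0$ large. The hypotheses of Lemma 4(a) then hold, and

$$\mathcal H(K,ba\eta/8)\le C(N^s/\eta)^{d/\sigma},\qquad bn/M^2\ge cN^d\eta^{d/\sigma}.$$

The ratio of the second bound to the first is at least $cN_0^{d(1-s/\sigma)}$, which we may assume exceeds four. Hence (19) is summable over $\eta=2^{-m}$.

By the Borel–Cantelli lemma, almost surely for all large $m$, the inequality $\rho\ge\eta=2^{-m}$ implies

$$D_\varphi\ge c\eta N^{-s}\ge c\eta^{(\sigma+s)/(\sigma-s)}.$$

Since $\rho$ is bounded on $K$, (26) follows. ∎

We now turn to objects of bounded extent. Such an object is an incoherent sum of complex measures $\psi_l$, supported in a common ball, whose total variations satisfy $\sum_l\|\psi_l\|_{\rm TV}^2<\infty$. Square integrable objects and point sources are both included. Its mutual intensity is the measure $J=\sum_l\psi_l\otimes\bar\psi_l$, and the transmitted state is

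$$\Gamma=\sum_lg_l\otimes\bar g_l,\qquad g_l=1_\Omega\,F\psi_l. \tag{27}$$

The kernel of $\Gamma$ is the restriction to $\Omega\times\Omega$ of a Fourier transform of $J$, which is entire. Hence $\Gamma$ determines $J$. Let $K_R$ be the closure of the set of states (27) for which the measures are supported in $|x|\le R$ and $\sum_l\|\psi_l\|_{\rm TV}^2\le1$.

For these objects an infinitely differentiable screen is also sufficient. With independent standard normal coefficients and any $a_0>0$, put

$$W_\infty(y)=a_0\sum_{N=2,4,8,\ldots}N^{-\log N}\sum_j\xi_{N,j}\,\chi(Ny-j). \tag{28}$$

This series and all its derivatives almost surely converge uniformly. For $N$ a power of two, it has the decomposition required in Lemma 4, with $a=a_0N^{-\log N}$, and (6) holds with $\beta=1$.

**Theorem 4:** Let $\Omega$ be convex and $\varphi_0$ smooth. Let $W$ be a screen of order $s$, or the smooth screen (28). With probability one, any two objects of bounded extent with the same image intensity have the same mutual intensity. In particular, two coherent objects with the same image differ by a constant phase factor.

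Moreover, for a screen of order $s$ there is $\kappa=\kappa(d,s)$ such that, almost surely, for every $R$ there is $c>0$ with

$$\|I_\varphi\Gamma-I_\varphi\Gamma'\|_{L^1}\ge\frac{c\,t}{\log^\kappa(3/t)},\qquad t=\|\Gamma-\Gamma'\|_1, \tag{29}$$

for all distinct $\Gamma,\Gamma'\in K_R$. For the screen (28), the right side may be replaced by $c_\gamma t^{\gamma}$ for every $\gamma>1$.

*Proof:* It suffices to consider a fixed integer $R$. Let $P_m$ now be the orthogonal projection onto the polynomials of degree at most $m$, restricted to $\Omega$. Its rank is at most $(m+1)^d$. Taylor's formula for $e^{ix\cdot y}$ gives $\sum_l\|g_l-P_mg_l\|^2\le Ce^{-2m}$, where $C$ depends on $R$. Hence

$$\|\Gamma-P_m\Gamma P_m\|_1\le Ce^{-m}\quad(\Gamma\in K_R).$$

The volume bound in the space of Hermitian operators on the range of $P_m$ then gives

$$\mathcal H(K_R,\varepsilon)\le C\log^{2d+1}(1/\varepsilon)\qquad(\varepsilon\le1/2). \tag{30}$$

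Let $\eta=2^{-m}$, with $m$ large, and let $T$ be a normalized difference as in Lemma 4(b). Then $\|(1-P_m)T\|_1\le C(2/e)^m$. Since $P_mT$ has rank at most $(m+1)^d$,

$$\|T\|_{\rm HS}\ge\lambda=\tfrac12(m+1)^{-d/2}.$$

By (21), the mode vector $u$ lies within $C(2/e)^{m/2}$ of the vector-valued polynomial $v=P_mu$, and $\|v\|\le1$.

Markov's inequality for convex domains,¹⁹ applied to the real linear functionals of $v$, gives

$$\sup_\Omega|\nabla v|\le Cm^2\sup_\Omega|v|.$$

Thus $|v|$ is at least half its maximum on a subset of $\Omega$ of measure at least $cm^{-2d}$. It follows that $\sup_\Omega|v|\le M=Cm^d$. Replacing $v$ by its means on the cells contained in $\Omega$, and by zero elsewhere, causes an error of at most

$$Cm^{d+2}N^{-1}+Cm^dN^{-1/2}.$$

Let $N$ be a power of two between $m^\nu$ and $2m^\nu$. If the fixed exponent $\nu$ is large enough, depending only on $d$ and the order of the screen, all hypotheses of Lemma 4(b) hold for large $m$. For either kind of screen, $\log(8/(b\lambda a^2\eta))\le Cm$. By (6) and (30), the bound (20) is at most

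$$Cm^{d/2-\beta\nu}+\exp\big(Cm^{2d+1}-cm^{(\nu-3)d}\big),$$

which is summable if $\nu$ is large enough.

Almost surely, therefore, for all large $m$, the inequality $t\ge2^{-m}$ implies

$$\|I_\varphi\Gamma-I_\varphi\Gamma'\|_{L^1}\ge c\,2^{-m}m^{-d/2}a^2.$$

For a screen of order $s$ we have $a^2\ge cm^{-2s\nu}$, and (29) follows with $\kappa=d/2+2s\nu$. For (28) we have $a^2\ge\exp(-C\log^2m)$, which gives the last assertion.

Any two objects of bounded extent can be brought into some $K_R$ by a common change of normalization. The uniqueness statement follows, since $\Gamma$ determines $J$. ∎

Theorem 4 proves the conjecture of Ref. 2 for almost every screen, in every dimension and without a condition at the rim. Letting $a_0$ tend to zero in (28) shows that the aberrations for which it holds are dense in $C^\infty(Q)$.

Some aberrations must be excluded. Let $\varphi$ be any real polynomial, and let $\Omega$ be the ball $|y-y_0|<r$. For $0\ne\psi\in C_c^\infty(\mathbb R^d)$, put

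$$g_0=(r^2-|y-y_0|^2)F\psi,\qquad g_\pm=\partial_1g_0+i(\partial_1\varphi)g_0\pm g_0. \tag{31}$$

Both $g_+$ and $g_-$ are Fourier transforms of smooth objects of bounded extent. Since $g_0$ vanishes on the rim,

$$1_\Omega e^{i\varphi}g_\pm=(\partial_1\pm1)(1_\Omega e^{i\varphi}g_0).$$

The two objects therefore have the same image intensity, and they are not proportional. For $d=1$ we may choose $\psi$ so that $|F\psi|$ has different values at the two ends of $\Omega$. The same is then true of $|g_\pm|$. Thus the rim condition of Ref. 2 admits exceptional objects even when $\varphi=0$.

## DISCUSSION

The property of band-limited waves which is used above is their small entropy. Any other a priori information gives uniqueness equally well, provided that it leaves fewer alternatives than the screen can separate. Theorems 1 and 2 give the exact order of this requirement in terms of entropy alone. Particular classes of larger entropy may of course still be determined.

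Some loss in (26) and (29) is unavoidable, in agreement with the general instability of phase retrieval in infinite dimensions.²⁰ A Lipschitz estimate would extend by homogeneity and density to all waves in $L^2(\Omega)$, contradicting (23). We do not claim that the exponents in these two estimates are optimal. Their constants depend on the realization of the screen. The estimates concern the wave inside the diaphragm, and the further analytic continuation to the object remains ill conditioned, as it is when the phase is measured.

The estimates apply to any member of the class which fits the data, so they justify reconstruction by minimizing the misfit. For the convex class $K_R$ this is a convex problem. For a general class, the proof supplies no efficient algorithm.

Finally, the argument needs variations of the aberration which are confined to small cells. It therefore does not treat real analytic aberrations. Which of these satisfy Hoenders's conjecture is not decided here, apart from the failure for polynomials shown in (31).

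---

¹ A. Walther, Opt. Acta **10**, 41 (1963).

² B. J. Hoenders, J. Math. Phys. **16**, 1719 (1975).

³ M. H. Hayes, IEEE Trans. Acoust. Speech Signal Process. **30**, 140 (1982).

⁴ A. Fannjiang, Inverse Problems **28**, 075008 (2012).

⁵ E. J. Candès, X. Li, and M. Soltanolkotabi, Appl. Comput. Harmon. Anal. **39**, 277 (2015).

⁶ G. Huang and S. Li, arXiv:2608.02450. For a discrete model with one mask, see Z. Hu, Y. Baek, S. Gigan, M. Unser, and J. Dong, arXiv:2610.17064.

⁷ M. Bakhshizadeh, A. Maleki, and S. Jalali, arXiv:1712.03278.

⁸ T. Bendory, N. Dym, D. Edidin, and A. Suresh, arXiv:2311.08833.

⁹ S. Maretzke, Inverse Problems **31**, 065003 (2015).

¹⁰ F. Zhang *et al.*, Nat. Commun. **7**, 13367 (2016); A. L. Levitan *et al.*, Opt. Express **28**, 37103 (2020). The latter combines a random illumination with a band-limited unknown.

¹¹ K. Lee and Y. Park, arXiv:1709.08844.

¹² B. R. Hunt and V. Yu. Kaloshin, Nonlinearity **12**, 1263 (1999).

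¹³ S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Chaps. 3 and 5.

¹⁴ D. Freeman, T. Oikhberg, B. Pineau, and M. A. Taylor, Math. Ann. **390**, 1 (2024).

¹⁵ K. P. Costello, T. Tao, and V. Vu, Duke Math. J. **135**, 395 (2006).

¹⁶ H. Bahouri, J.-Y. Chemin, and R. Danchin, *Fourier Analysis and Nonlinear Partial Differential Equations* (Springer, 2011), Theorem 2.87.

¹⁷ A. Cohen, R. DeVore, P. Petrushev, and H. Xu, Amer. J. Math. **121**, 587 (1999). For a function of bounded variation on the square, the $m$ largest Haar terms leave an $L^2$ error of at most $Cm^{-1/2}\|g\|_{BV}$.

¹⁸ E. M. Stein, *Singular Integrals and Differentiability Properties of Functions* (Princeton University Press, 1970), Chap. VI. A bounded Lipschitz domain has one extension operator which is bounded on $H^m$ for all integers $m\ge0$, and hence, by interpolation, on $H^\sigma$ for all $\sigma\ge0$.

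¹⁹ D. R. Wilhelmsen, J. Approx. Theory **11**, 216 (1974). For a real polynomial $v$ of degree $m$ on a convex body of minimal width $w$, one has $\sup|\nabla v|\le(4m^2/w)\sup|v|$.

²⁰ J. Cahill, P. G. Casazza, and I. Daubechies, Trans. Amer. Math. Soc. Ser. B **3**, 63 (2016).
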